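# A Solution or a Point of Local Infeasibility in Polynomial Time for Block Separable Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** A method that fails to solve a nonlinear system can report a point of local infeasibility, at which the linearized system is inconsistent. We show that either an ε-solution or such a point can be found in time polynomial in the input size and log(1/ε). The system may have any number of nonconvex inequalities, provided that the variables range over a product of polytopes and each block of variables enters nonlinearly through a single quadratic form. This includes all separable quadratic systems with bounds. On the same class it is CLS-hard to find such a point if its constraint violation must also respect a given upper bound. Polynomial time is also obtained for a fixed number of arbitrary quadratic inequalities on any polytope.

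## 1 Introduction

We study the system

$$c_i(x)\le 0\quad (i=1,\dots,m),\qquad x\in X, \tag{1.1}$$

where the bounded polytope $X\subset\mathbb R^n$ collects those linear constraints that are always kept satisfied. An equation counts as two opposite inequalities. Newton-type methods rest on the linearization at a point $z\in X$,

$$\ell_i(z;y):=c_i(z)+\nabla c_i(z)^T(y-z)\le0\quad(i=1,\dots,m),\qquad y\in X. \tag{1.2}$$

Deciding whether (1.1) is solvable is NP-hard, so a practical method must be allowed to stop with local evidence of failure. Fletcher and Leyffer [9] name two kinds: (i) a local minimizer of the constraint violation with positive value, and (ii) a *point of local infeasibility*, meaning a point $z$ at which (1.2) has no solution. The first implies the second. Their filter algorithm, like norm minimization, seeks (ii) by converging to a Kuhn–Tucker (KT) point of an auxiliary problem. We ask whether (ii) can be obtained much more cheaply than this.

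Define

$$h(x)=\max_i c_i(x),\qquad \ell(z)=\min_{y\in X}\max_i\ell_i(z;y).$$

We call $x\in X$ an *ε-solution* if $h(x)\le\varepsilon$. Always $\ell(z)\le h(z)$, with equality at stationary points of $h$ on $X$. Local infeasibility means $\ell(z)>0$.

Our main result concerns *block separable* systems. Here $x=(x_1,\dots,x_K)$, $X=X_1\times\dots\times X_K$, and

$$c_i(x)=a_i(x)+\sum_{k=1}^K\gamma_{ik}\,\phi_k(x_k), \tag{1.3}$$

with $a_i$ affine and the $\gamma_{ik}$ of either sign. We prove the following.

* Let each $\phi_k$ be a quadratic form, of any signature, and let $0<\omega<1$. In time polynomial in the input size, $1/\omega$ and $\log(1/\varepsilon)$, we find either an ε-solution or two points $x,z\in X$ with $\ell(z)\ge(1-\omega)h(x)>0$ (Theorem 1). A similar bound, counted in linear programs and evaluations, holds when univariate powers and logarithms are allowed as the $\phi_k$.
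* For a fixed number of arbitrary quadratics on any polytope, the same holds with $z=x$ (Theorem 2).
* When $m$ is unbounded, the two points cannot be merged unless every problem in CLS is solvable in polynomial time (Theorem 3). This holds for separable quadratics on a box, even if $1-\omega$ is exponentially small.

CLS is the class of search problems for which gradient descent is complete [6]. Thus, unless CLS is easy, (ii) is strictly easier than (i) for these systems. The gain depends on accepting a certificate $z$ whose own violation is very large.

Earlier worst-case bounds for nonconvex constraints are powers of $1/\varepsilon$; see [5, 11, 12]. The rapid infeasibility detection of Byrd, Curtis and Nocedal [4] is a local result. Polynomial time is known for convex quadratic systems, and for a fixed total number of quadratic and linear constraints [2, 3, 10]. The closest work is that of Ye [14]. His potential reduction method for nonconvex quadratic programming essentially gives the case $m=1$, and we use his type of potential. We know of no earlier polynomial bound for an unbounded number of quadratic equations.

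The HIMMELBD problem discussed in [9],

$$x_1^2+12x_2-1=0,\qquad 49x_1^2+49x_2^2+84x_1+2324x_2-681=0,$$

has the form (1.3) and shows the mechanism. The centre $(-6/7,-166/7)$ of the circle is a point of local infeasibility, although its violation is 28273 and the equations do have solutions. No minimization is needed to find it, because it is the vertex of a quadratic. Our algorithm shrinks a trust region, one coordinate at a time, until curvature can be corrected by linear means. Each shrinking exposes a combination of constraints that is strongly curved in that coordinate. If no useful step remains, we mix these combinations into one function and take its vertex as $z$.

Section 2 describes the algorithm and Section 3 proves the main theorem. Section 4 treats certificates at a single point. Section 5 discusses the limits of the results, including the case of many quadratics with arbitrary Hessians, which we do not settle.

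## 2 A Scaled SLP Algorithm

Besides quadratic forms, we allow blocks in which $X_k$ is an interval and, in its interior,

$$\phi_k''>0,\qquad |\phi_k'''(t)|\le \kappa\,\phi_k''(t)/\operatorname{dist}(t,\partial X_k), \tag{2.1}$$

where $\kappa\ge1$. Up to sign this covers $t^a$, $\log t$ and $t\log t$ on intervals of positive numbers. If all blocks are quadratic we take $\kappa=1$.

Let $X$ be defined by $p$ affine inequalities $s(x)\ge0$, each involving one block. We use the barrier, local norm and potential

$$b(x)=-\sum_s\log s(x),\qquad \|v\|_x^2=v^T\nabla^2b(x)v,\qquad \Phi(x)=\nu\log h(x)+b(x).$$

The parameters are

$$\nu=\frac{2p+1}{\omega},\quad r=\lceil3\kappa\sqrt n\,\rceil,\quad \theta=\frac1{6r},\quad L=256n^2,\quad \alpha=\frac{\theta}{8nL}.$$

Let $x$ be an interior point with $h(x)>\varepsilon$. In each block, $\nabla^2\phi_k$ and the positive definite barrier Hessian can be diagonalized simultaneously by a congruence. We may therefore choose a block diagonal matrix $T$ that diagonalizes every $\nabla^2\phi_k$ and satisfies

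$$\|\delta\|_2/(2r)\le\|T\delta\|_x\le\|\delta\|_2/r. \tag{2.2}$$

We work with the functions

$$f_i(\delta)=\nu\Big(\frac{c_i(x+T\delta)}{h(x)}-1\Big)+\nabla b(x)^TT\delta=f_i(0)+g_i^T\delta+\sum_{j=1}^n\beta_{ij}\psi_j(\delta_j). \tag{2.3}$$

Here $f_i(0)\le0$, and the univariate functions $\psi_j$ are normalized by $\psi_j(0)=\psi_j'(0)=0$ and $\psi_j''(0)=1$. In a quadratic block, $\psi_j(t)=t^2/2$.

The trust region is a box with radii $\rho_j\in(0,1]$. For each coordinate $j$ and sign $\sigma=\pm1$, we ask whether curvature in that coordinate can be corrected:

$$\mathrm{LP}(j,\sigma):\qquad g_i^Tv+\sigma\beta_{ij}\rho_j^2/L\le1-f_i(0)\ \ \forall i,\qquad |v_l|\le\rho_l\ \ \forall l.$$

When all $2n$ systems have solutions $v^{j,\sigma}$, they define a correction map

$$V(e)=L\sum_j\frac{|e_j|}{\rho_j^2}\,v^{j,\operatorname{sign}e_j}.$$

We then seek a direction from

$$\mathrm{LP}(0):\qquad f_i(0)+g_i^Td\le-\theta\ \ \forall i,\qquad |d_l|\le\rho_l\ \ \forall l.$$

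A step along $d$ is repaired by repeated second order corrections, in the sense of Fletcher [8].

> 1. If $h(x)\le\varepsilon$, return $x$. Otherwise form (2.3) and set every $\rho_j=1$.
> 2. While some LP$(j,\sigma)$ is inconsistent, store its Farkas multiplier as $\lambda^j$ and halve $\rho_j$.
> 3. If LP(0) is inconsistent, construct $z$ as in Lemma 6 and return $(x,z)$.
> 4. Let $d$ solve LP(0). Starting from $\delta=0$, repeat $\delta\leftarrow\alpha d+V(\psi(\delta))$ until $\max_if_i(\delta)\le-\alpha\theta/4$.
> 5. Replace $x$ by $x+T\delta$ and go to 1.

**Figure 1: The scaled SLP algorithm.** Here $\psi(\delta)=(\psi_j(\delta_j))_j$.

## 3 A Polynomial Time Proof

**Standard Assumptions**

1. Each $X_k$ is a bounded polytope, and an interior point $x^{(1)}$ of $X$ is given.
2. The constraints have the form (1.3), and each $\phi_k$ is either a quadratic form or a univariate $C^3$ function satisfying (2.1).
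3. There is a number $\Gamma$ such that $|\gamma_{ik}\,v^T\nabla^2\phi_k(x_k)v|\le\Gamma\|v\|_x^2$ for all $i,k$, all interior $x$ and all $v$ in block $k$.

For rational quadratic data the third assumption holds with a $\Gamma$ of polynomial bit length, because $\|v\|_2\le\|v\|_x\operatorname{diam}X$. In all cases it gives $|\beta_{ij}|\le\bar\beta:=2+\nu\Gamma/\varepsilon$.

We begin with two standard facts about the barrier and a bound on the $\psi_j$.

**Lemma 1** *Let $x$ be interior. If $\|v\|_x\le\frac12$ then $x+v$ is interior and $b(x+v)\le b(x)+\nabla b(x)^Tv+\|v\|_x^2$. For every $y\in X$,*

$$\nabla b(x)^T(y-x)+\|y-x\|_x\le2p. \tag{3.1}$$

**Proof** Put $t_s=1-s(x+v)/s(x)$, so that $\nabla b(x)^Tv=\sum t_s$ and $\|v\|_x^2=\sum t_s^2$. The first claim follows from $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$. For $v=y-x$ we have $t_s\le1$, and the left side of (3.1) is at most $\sum(t_s+|t_s|)\le2p$. q.e.d.

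**Lemma 2** *If $\|\delta\|_\infty\le1$ then $\|T\delta\|_x\le\frac13$. On $[-1,1]$ we have $\frac12\le\psi_j''\le2$, and hence $|\psi_j(t)|\le t^2$ and $|t|/2\le|\psi_j'(t)|\le2|t|$.*

**Proof** The first claim follows from (2.2). For the second, only univariate blocks need attention. Let $D=\operatorname{dist}(x_k,\partial X_k)$. By (2.2) the variable $x_k$ moves by at most $D/r\le D/3$. By (2.1), $\log\phi_k''$ therefore changes by at most $\kappa(D/r)/(2D/3)\le\frac12<\log2$. q.e.d.

For $\lambda\ge0$ in $\mathbb R^m$, write $f_\lambda=\sum_i\lambda_if_i$, and let $g_j(\lambda)$ and $\beta_j(\lambda)$ be its coefficients in (2.3). Put

$$G(\lambda)=\sum_j\rho_j|g_j(\lambda)|,\qquad N(\lambda)=G(\lambda)-f_\lambda(0)+\sum_i\lambda_i.$$

By the minimax theorem, a system $g_i^Tv\le e_i$ with $|v_l|\le\rho_l$ is inconsistent exactly when

$$G(\lambda)+\lambda^Te<0\quad\text{for some }\lambda\ge0\text{ with }\textstyle\sum_i\lambda_i=1. \tag{3.2}$$

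This $\lambda$ is the Farkas multiplier of Figure 1. The next lemma describes the outcome of the inner loop.

**Lemma 3** *Step 2 halves each $\rho_j$ at most $\lceil\log_2\bar\beta\rceil$ times. On exit let $Z=\{j:\rho_j<1\}$. For $j\in Z$, the last stored multiplier can be scaled so that, for the final radii,*

$$N(\lambda^j)=1,\qquad \rho_j^2|\beta_j(\lambda^j)|\ge L/4. \tag{3.3}$$

**Proof** If $\rho_j^2\bar\beta\le L$ then $v=0$ solves LP$(j,\pm1)$, which bounds the number of halvings. Just before the last halving of $\rho_j$, (3.2) gives $\rho_j^2|\beta_j(\lambda^j)|>L\,N(\lambda^j)$. That halving divides the left side by four. No halving increases $N(\lambda^j)$, and $N(\lambda^j)>0$. q.e.d.

We now show that the decrease in the potential does not depend on the size of the curvature.

**Lemma 4** *If LP(0) is consistent, step 4 ends after $O(\log(n\bar\beta/\alpha\theta))$ corrections. The new point is interior. Either it is an ε-solution, or $\Phi$ has decreased by at least $\alpha\theta/8$.*

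**Proof** Write $\|\delta\|_\rho=\max_j|\delta_j|/\rho_j$. The definition of $V$ and the systems LP$(j,\sigma)$ give

$$\|V(e)-V(e')\|_\rho\le L\sum_j\frac{|e_j-e_j'|}{\rho_j^2},\qquad g_i^TV(e)+\sum_j\beta_{ij}e_j\le L\sum_j\frac{|e_j|}{\rho_j^2}\,(1-f_i(0)).$$

If $\|\delta\|_\rho\le2\alpha$, then Lemma 2 gives

$$L\sum_j|\psi_j(\delta_j)|/\rho_j^2\le4nL\alpha^2=\alpha\theta/2.$$

So the map $\delta\mapsto\delta'=\alpha d+V(\psi(\delta))$ preserves this ball. Its Lipschitz constant there is at most $4\alpha nL\le\frac12$. Moreover

$$f_i(\delta')\le f_i(0)+\alpha(-\theta-f_i(0))+\tfrac12\alpha\theta(1-f_i(0))+\sum_j\beta_{ij}\big(\psi_j(\delta'_j)-\psi_j(\delta_j)\big).$$

The total coefficient of $f_i(0)$ is positive and $f_i(0)\le0$. After $k$ earlier corrections, the last sum is at most $n\bar\beta2^{-k}$. Hence $f_i(\delta')\le-\alpha\theta/2+n\bar\beta2^{-k}$, which proves the first claim.

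If $h(x+T\delta)>0$, Lemma 1 and the inequality $\log t\le t-1$ give

$$\Phi(x+T\delta)-\Phi(x)\le\max_if_i(\delta)+\|T\delta\|_x^2. \tag{3.4}$$

Finally $\|T\delta\|_x^2\le4n\alpha^2/r^2\le\alpha\theta/8$. q.e.d.

To construct $z$ we must mix the multipliers $\lambda^j$ so that their curvatures do not cancel in any coordinate of $Z$. The tool is Bang's lemma [1], weakened by a factor of two to make it algorithmic.

**Lemma 5** *Let $u_1,\dots,u_k$ be vectors with $1\le\|u_l\|_2\le2$, and let $m_1,\dots,m_k$ be real numbers. With $O(k^2)$ sign changes one finds $\xi=\sum_l\sigma_lu_l$, with $\sigma_l=\pm1$, such that $|u_l^T\xi+m_l|\ge\frac12$ for all $l$.*

**Proof** Since $|u_l^T\xi|\le4k$, the conclusion is automatic when $|m_l|>4k+1$. Replace each such $m_l$ by zero. Then $\|\xi\|_2^2+2\sum_l\sigma_lm_l$ is $O(k^2)$ in absolute value. Changing $\sigma_l$ increases it by $4\big(\|u_l\|_2^2-\sigma_l(u_l^T\xi+m_l)\big)$, which is at least 2 if the $l$th inequality fails. q.e.d.

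**Lemma 6** *If LP(0) is inconsistent, one can construct an interior point $z$ with*

$$\ell(z)\ge\Big(1-\frac{2p+3\theta}{\nu}\Big)h(x).$$

**Proof** By (3.2) there is a $\lambda^0\ge0$ with $\sum_i\lambda^0_i=1$ and $G(\lambda^0)-f_{\lambda^0}(0)<\theta$. Put $\tau=\theta/(4n^2)$. For $\xi\in[-2n,2n]^Z$ consider

$$\lambda=\lambda^0+\tau\sum_{j\in Z}(2n+\xi_j)\lambda^j .$$

Then $\lambda\ge\lambda^0$, and (3.3) gives

$$G(\lambda)-f_\lambda(0)\le2\theta. \tag{3.5}$$

For $l\in Z$ the vector $(\rho_l^2\beta_l(\lambda^j))_{j\in Z}$ has length at least $L/4$, by (3.3). Write it as $w_lu_l$, where $w_l$ is a power of two and $1\le\|u_l\|_2\le2$. Then $w_l\ge L/8$, and

$$\rho_l^2\beta_l(\lambda)=\tau w_l(u_l^T\xi+m_l),$$

with $m_l$ independent of $\xi$. Choose $\xi$ by Lemma 5. It lies in $[-2n,2n]^Z$ and gives

$$\rho_l^2|\beta_l(\lambda)|\ge\tau L/16=4\theta\qquad(l\in Z). \tag{3.6}$$

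For $l\in Z$, the partial derivative $g_l(\lambda)+\beta_l(\lambda)\psi_l'(t)$ of $f_\lambda$ is monotone in $t$. By Lemma 2, (3.5) and (3.6),

$$|\beta_l(\lambda)\psi_l'(\pm\rho_l)|\ge2\theta/\rho_l\ge|g_l(\lambda)|,$$

so this derivative has a zero in $[-\rho_l,\rho_l]$. By bisection choose $\delta_l$ between the origin and that zero, so that the derivative at $\delta_l$ is at most $\theta/n$ in absolute value. This changes $f_\lambda$ by at most $\rho_l|g_l(\lambda)|$. For $l\notin Z$ put $\delta_l=0$, and recall that $\rho_l=1$. From (3.5),

$$f_\lambda(\delta)\ge-2\theta,\qquad \|\nabla f_\lambda(\delta)\|_1\le3\theta,\qquad |\nabla f_\lambda(\delta)^T\delta|\le\theta .$$

Let $z=x+T\delta$, which is interior by Lemma 2. Given $y\in X$, put $\zeta=T^{-1}(y-x)$. By (2.2) and $6r\theta=1$,

$$f_\lambda(\delta)+\nabla f_\lambda(\delta)^T(\zeta-\delta)\ge-3\theta-3\theta\|\zeta\|_\infty\ge-3\theta-\|y-x\|_x .$$

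The right side is negative and $\sum_i\lambda_i\ge1$. Hence the same lower bound holds for the tangent of at least one $f_i$. By (2.3) this says that

$$\nu\Big(\frac{\ell_i(z;y)}{h(x)}-1\Big)+\nabla b(x)^T(y-x)\ge-3\theta-\|y-x\|_x .$$

Now apply (3.1). q.e.d.

We can now state the main result. Let $\Delta=b(x^{(1)})-\min b$, which is zero at the centre of a box.

**Theorem 1** *Let the standard assumptions hold, and let $0<\omega<1$ and $0<\varepsilon<h(x^{(1)})$. The algorithm of Figure 1 ends with one of the following outcomes.*

*(A) An ε-solution of (1.1).*

*(B) Points $x,z\in X$ with $h(x)>\varepsilon$ and $\ell(z)\ge(1-\omega)h(x)$. In particular, $z$ is a point of local infeasibility.*

*The number of iterations is*

$$O\Big(1+\kappa^2n^4\Big(\frac p\omega\log\frac{h(x^{(1)})}{\varepsilon}+\Delta\Big)\Big).$$

*Each uses $O(n^2\log(\kappa n\bar\beta))$ linear programs and evaluations of the $\phi_k$ and their first two derivatives. If every $\phi_k$ is quadratic and the data are rational, the algorithm can be run on a Turing machine in time polynomial in the input size, $1/\omega$ and $\log(1/\varepsilon)$.*

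**Proof** While $h>\varepsilon$ we have $\Phi\ge\nu\log\varepsilon+\min b$. Lemma 4 and $1/(\alpha\theta)=O(\kappa^2n^4)$ bound the number of iterations. Lemmas 3, 4 and 6 bound the work in each. Since $3\theta\le\frac16$, Lemma 6 gives (B) if the algorithm stops in step 3.

It remains to control precision in the quadratic case. Below, "poly" denotes a polynomial in the input size, $1/\omega$ and $\log(1/\varepsilon)$. Because $\Phi$ decreases,

$$b(x)\le b(x^{(1)})+\nu\log(h(x^{(1)})/\varepsilon)$$

whenever step 2 is reached. The slacks are bounded above on $X$, so each is at least $2^{-\rm poly}$. Hence $T$, $T^{-1}$ and the coefficients in (2.3) are at most $2^{\rm poly}$ in magnitude.

Solving the symmetric eigenproblems to poly bits gives a rational $T$ that satisfies (2.2) and leaves off-diagonal terms as small as any prescribed $2^{-\rm poly}$. We discard these terms, and we round each correction and each new $x$ to poly bits. The correction map is a contraction, so its rounding errors do not accumulate. With enough bits, the resulting errors in (3.4) and in the tangents of the $f_i$ over $X$ are less than $\alpha\theta/16$. Half the decrease in Lemma 4 then survives. So does (B), because Lemma 6 leaves the margin $1-3\theta$. All the linear programs have data of polynomial length. q.e.d.

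**Corollary** *If a rational block separable quadratic system has no point of local infeasibility in $X$, then an ε-solution can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof** Take $\omega=\frac12$. Outcome (B) cannot occur. q.e.d.

## 4 Certificates at a Single Point

It is natural to ask for $z=x$ in outcome (B). This is possible when there are few nonlinear constraints, and no separability is then needed. We use a consequence of the sampling algorithm of Grigoriev and Pasechnik [10]. For fixed $k$, one can decide in polynomial time whether $k$ rational quadratic inequalities have a common solution, and compute such a solution to any given number of bits.

**Theorem 2** *Fix $m$. Let the $c_i$ be arbitrary rational quadratics, and let $X$ be any bounded rational polytope with nonempty interior. In time polynomial in the input size, $1/\omega$ and $\log(1/\varepsilon)$, one can find an ε-solution or a point $z\in X$ with $\ell(z)\ge(1-\omega)h(z)>0$.*

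**Proof** Use $\Phi$ with $\nu=(3p+1)/\omega$. At an interior point $x$ with $h(x)>\varepsilon$, let

$$F(v)=\nu\Big(\frac{h(x+v)}{h(x)}-1\Big)+\nabla b(x)^Tv+2\|v\|_x^2.$$

This is a maximum of $m$ quadratics, and $F(0)=0$. Choose $D\ge20$, of polynomial length, which bounds their second order terms and also $2\|v\|_x$ for $v\in X-X$. By bisection and [10], find a $v$ that minimizes $F$ on $\|v\|_x\le\frac14$ to within $1/(10D)$. Put $z=x+v$.

If $F(v)-\|v\|_x^2\le-\frac1{100}$, move to $z$. As in (3.4), either $z$ is an ε-solution or $\Phi$ decreases by $\frac1{100}$. With rounding as in Theorem 1, this happens only polynomially often.

Otherwise $F(v)>-\frac1{100}$ and $\|v\|_x<\frac18$. Let $F^\ell$ be the maximum of the tangents of the $m$ quadratics at $v$. Suppose that $F^\ell(y-x)\le-1$ for some $y\in X$. With $t=1/(4D)$, the point $v+t(y-z)$ lies in the ball, and convexity of $F^\ell$ gives

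$$F(v+t(y-z))\le F(v)-0.99t+Dt^2<F(v)-1/(10D).$$

This contradicts the choice of $v$. So for every $y\in X$,

$$-1<F^\ell(y-x)\le\nu\Big(\frac{\max_i\ell_i(z;y)}{h(x)}-1\Big)+\nabla b(x)^T(y-x)+\tfrac12\|y-x\|_x .$$

By (3.1), $\ell(z)\ge(1-(2p+1)/\nu)h(x)$. Also $F(v)\le\frac1{200}$ and $|\nabla b(x)^Tv|\le\sqrt p/8$, so $h(z)\le(1+p/\nu)h(x)$. These two bounds prove the claim. q.e.d.

For unbounded $m$ the situation changes. We reduce from a theorem of Fearnley, Goldberg, Hollender and Savani [7]. Given a rational quadratic $q$ and a number $\varepsilon_0\in(0,1)$ in binary, it is CLS-hard to find an *$\varepsilon_0$-KT point* of $q$ on $[0,1]^n$. This is a point at which $\partial_jq\le\varepsilon_0$ whenever $x_j>0$, and $\partial_jq\ge-\varepsilon_0$ whenever $x_j<1$.

We first move this problem to a much larger box. A *program* will mean a sequence of steps, each of which is an affine function of earlier quantities or the square of one of them. A number is *short* if its bit length is polynomial.

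**Lemma 7** *From $q$ and $\varepsilon_0$ one can construct, in polynomial time, a short $R$ and a program for a polynomial $\tilde F$ with the following properties on $B=[-R,R]^n$. All intermediate values have a short bound, and $\tilde F\ge2$. If $x\in B$ and the tangent of $\tilde F$ at $x$ exceeds $-1$ throughout $B$, then the projection $\bar x$ of $x$ onto $[0,1]^n$ is an $\varepsilon_0$-KT point of $q$.*

**Proof** Norms here are Euclidean unless marked. Choose a short $A\ge1$ such that $|q|$ and $|q-\nabla q^Tx|$ are at most $A(1+\|x\|^2)$, while $\|\nabla q\|\le A(1+\|x\|)$ and $\|\nabla^2q\|\le A$. Put

$$e=x-\bar x,\qquad C=A(1+2n)+3,\qquad P=2A(1+A(1+n))/\varepsilon_0,\qquad F=q+P\|e\|^2+C.$$

Since $\|x\|^2\le2n+2\|e\|^2$ and $e^Tx\ge\|e\|^2$, we have $F\ge3$ and $F-\nabla F^Tx\le2C$.

Take $R=4(C+1)/\varepsilon_0$. The minimum over $B$ of the tangent of $F$ at $x$ is at most $2C-R\|\nabla F(x)\|_1$. If it exceeds $-2$, then

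$$\|\nabla q(x)+2Pe\|_1\le\varepsilon_0/2.$$

This gives $\|e\|\le(1+A(1+n))/P$, and so $\|\nabla q(\bar x)+2Pe\|_\infty\le\varepsilon_0$. Now $e_j\ge0$ when $\bar x_j>0$, and $e_j\le0$ when $\bar x_j<1$. Thus $\bar x$ is an $\varepsilon_0$-KT point.

It remains to approximate $\|e\|^2=\sum_j\big((-x_j)_+^2+(x_j-1)_+^2\big)$ by a program. Let $S$ be the $k$th iterate of $g(t)=(3t-t^3)/2$. It is odd, and it is increasing and concave on $[0,1]$ with $S(1)=1$. We have $g(t)\ge11t/8$ on $[0,\frac12]$, and $1-g(t)\le\frac34(1-t)$ on $[\frac12,1]$. So $S(\eta/2)\ge1-\eta$ for some $k=O(\log(1/\eta))$.

Concavity gives $tS'(t)\le1$ on $[0,1]$ and $tS'(t)\le2\eta$ on $[\eta,1]$. Hence on $[-1,1]$ the polynomial $t^2(1+S(t))/2$ differs from $t_+^2$ by at most $2\eta$, both in value and in derivative. Rescale it to $[-2R,2R]$ and substitute it in $F$ to obtain $\tilde F$. For a suitable short $\eta$, the tangents of $\tilde F$ and $F$ at any point of $B$ differ by at most 1 on $B$. Products are formed from $4ab=(a+b)^2-(a-b)^2$, and the iterates of $g$ stay in $[-1,1]$. q.e.d.

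**Theorem 3** *Consider systems on a box in which each constraint is affine plus a multiple of the square of one variable. Let $\vartheta\in(0,1)$ be rational, either fixed or given in binary. Both of the following tasks are CLS-hard.*

*(a) Find $z\in X$ with $h(z)\le1$ or $\ell(z)\ge\vartheta h(z)$.*

*(b) Given a bound $u$ and a point $x^{(1)}\in X$ with $h(x^{(1)})\le\vartheta u$, find $z\in X$ with $h(z)\le1$, or a point of local infeasibility with $h(z)\le u$.*

**Proof** Introduce a variable $w_l$ for each step $l=1,\dots,n'$ of the program of Lemma 7, the last being its output. Let $e_l(x,w)$ be $w_l$ minus its defining expression. Let $w^*(x)$ be the vector of true values, and let $U\ge1$ be a short bound on them over $B$.

Suppose that $\|w-w^*(x)\|_\infty\le1$ and $x'\in B$. The equations $e_l=0$, linearized at $(x,w)$, have a unique solution $(x',w')$, found by forward substitution. Each step multiplies the bounds on the size of $w'$, and on its Lipschitz constant with respect to $w$, by at most a fixed short factor. So both are at most some short $W\ge U$. When $w=w^*(x)$, the component $w'_{n'}$ is the tangent of $\tilde F$ at $x$, evaluated at $x'$.

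Let $X=B\times[-W,W]^{n'}$. Forward substitution also gives a short $D\ge1$ such that, on $X$,

$$|w_j-w_j^*(x)|\le D\max_{l\le j}|e_l(x,w)|. \tag{4.1}$$

Put $u=U/\vartheta$ and $\mu_l=2uDW(4DW/\vartheta)^{n'-l}$. The system is

$$w_{n'}\le0,\qquad \pm\mu_le_l(x,w)\le0\quad(l=1,\dots,n').$$

The point $x^{(1)}=(0,w^*(0))$ has violation at most $U=\vartheta u$.

First let $z=(x,w)$ satisfy $h(z)\le u$. By (4.1), $\|w-w^*(x)\|_\infty\le1/(2W)$, so $h(z)\ge w_{n'}\ge\frac32$. Thus $h>1$ throughout $X$. If also $\ell(z)>0$, then $w'_{n'}>0$ for every $x'\in B$, since $(x',w')$ lies in $X$ and satisfies all the other linearized constraints. The tangent of $\tilde F$ at $x$ therefore exceeds $-\frac12$ on $B$. By Lemma 7, $\bar x$ is an $\varepsilon_0$-KT point. This proves (b).

Now let $h(z)>u$, and evaluate the linearized constraints at $(x,w^*(x))$. The first has value at most $U<\vartheta h(z)$. The linearization of $e_l$ vanishes unless step $l$ squares some $w_j$ with $j<l$, in which case it equals $(w_j-w_j^*)^2$. By (4.1),

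$$\mu_l(w_j-w_j^*)^2\le2WD\,h(z)\,\mu_l/\mu_j\le\vartheta h(z)/2 .$$

Hence $\ell(z)<\vartheta h(z)$. Every answer to (a) is therefore an answer to (b). q.e.d.

At a stationary point on $X$ of the $l_1$, $l_2$ or $l_\infty$ norm of the violations we have $\ell(z)\ge h(z)/m$. So part (a), with $\vartheta=1/(2m)$, shows that evidence of type (i) is CLS-hard to obtain on systems to which Theorem 1 applies. Part (b) applies to any method whose answer has no larger violation than its starting point.

## 5 Discussion

The polynomial dependence on $\kappa$ in Theorem 1 is unlikely to be easy to remove. A bound polynomial in $\log\kappa$ would solve the linear complementarity problem with a P-matrix, for which no polynomial algorithm is known.

To see this, let $M$ be an integer P-matrix and $q$ an integer vector. Apply $\phi(t)=\sqrt{t^2+\eta^2}$ componentwise, and consider

$$(I-M)\phi(x)-(I+M)x=2q.$$

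Up to sign its Jacobian is $(I-D)+M(I+D)$, where $D$ is diagonal with entries in $(-1,1)$. Expansion in principal minors shows that the determinant is at least $2^n$. Also $0<\phi(t)-t\phi'(t)\le\eta$. Hence all Newton points lie in a box $[-R,R]^n$ with $R$ short, and this box contains no point of local infeasibility. On it, (2.1) holds with $\kappa=2R/\eta$. The vectors $(\phi(x)\pm x)/2$ are positive, with componentwise product $\eta^2/4$. For suitable short $\varepsilon$ and $\eta$, an ε-solution therefore identifies a feasible complementary face, and linear programming gives an exact solution.

Local infeasibility is a property of the formulation. Any polynomial system on a box can be rewritten as a separable quadratic system by adding variables and equations. Theorem 1 then solves the original system approximately, or finds a point of local infeasibility of the rewritten one. That point respects the bounds, but it need not satisfy the added equations.

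We have not settled whether the conclusion of Theorem 1 holds for an unbounded number of quadratics with arbitrary Hessians, in their original variables. Separability is used in two places. In Lemma 3, shrinking one coordinate does not destroy the curvature recorded for another. In Lemma 6, curvature in every coordinate of $Z$ can be combined into one Hessian that is nonsingular on those coordinates. Both can fail for general families of symmetric matrices.

The idea that failure of every diagonal scaling should expose a singular Jacobian was suggested by Rump's Perron–Frobenius theory for matrices without sign restrictions [13], although we use none of its results.

The constants in Figure 1 are chosen for the proof, and we make no claim about practical speed. The results do bear on the design of restoration phases. The multipliers of inconsistent subproblems can be assembled into a certificate far from the iterates. By Theorem 3, a method that looks for its certificate only among points of moderate violation cannot run in polynomial time on this class unless CLS is easy.

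## References

[1] T. Bang, A solution of the "plank problem", *Proc. Amer. Math. Soc.* 2 (1951), 990–993.

[2] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10 (1993), 1–13.

[3] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* 26 (2016), 488–498.

[4] R. H. Byrd, F. E. Curtis and J. Nocedal, Infeasibility detection and SQP methods for nonlinear optimization, *SIAM J. Optim.* 20 (2010), 2281–2299.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, Evaluation complexity bounds for smooth constrained nonlinear optimisation using scaled KKT conditions, high-order models and the criticality measure χ, arXiv:1705.04895.

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, arXiv:2011.01929.

[7] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, arXiv:2311.13738.

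[8] R. Fletcher, Second order corrections for non-differentiable optimization, in *Numerical Analysis*, Lecture Notes in Mathematics 912, Springer, 1982.

[9] R. Fletcher and S. Leyffer, Filter-type algorithms for solving systems of algebraic equations and inequalities, in *High Performance Algorithms and Software for Nonlinear Optimization*, Kluwer, 2003.

[10] D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14 (2005), 20–52.

[11] O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

[12] D. Li and J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842.

[13] S. M. Rump, Theorems of Perron–Frobenius type for matrices without sign restrictions, *Linear Algebra Appl.* 266 (1997), 1–42.

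[14] Y. Ye, On the complexity of approximating a KKT point of quadratic programming, *Math. Programming* 80 (1998), 195–211.
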